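# Forward Induction and Order Independence in Well-Founded Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battigalli's theorem states that in a finite game with perfect information and without relevant ties, extensive form rationalizability (EFR) yields the backward induction outcome. We study this theorem in well-founded games. Throughout, payoffs are bounded and no player has an infinite strictly increasing sequence of payoffs.

We first show that in SPE-invariant games every subgame perfect play survives every finite round of EFR. If the game has finite depth and satisfies transference of decisionmaker indifference (TDI), then EFR yields exactly these plays. Without finite depth the theorem fails. In a countable two-player game with six strictly ranked outcomes, EFR stabilizes after $\omega$ rounds at a unique outcome that is not subgame perfect.

We then restore the theorem by removing a conditionally dominated strategy only when finitely many of its moves witness the domination. In finite games this is no restriction. In SPE-invariant games every such elimination, in any order and of any transfinite length, retains all subgame perfect plays. Under TDI, once it cannot be continued, it retains no other play.

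## 1 Introduction

Backward and forward induction are two different ways of reasoning about an extensive game. Backward induction ignores how a node was reached. Under forward induction a player seeks the most rational explanation of the moves he has observed, and uses it to predict later moves. The standard formalization of forward induction is Pearce's *extensive form rationalizability* (EFR) [13]. It is an iterated elimination of conditionally dominated strategies [16], and has an epistemic foundation in common strong belief in rationality [6].

Two central results relate these ways of reasoning in finite games. The first, due to Battigalli [4] and building on Reny [15], is that in games with perfect information and without relevant ties they lead to the same outcome, although they may select different strategies. Further proofs appear in [7, 10, 14]. The second, due to Chen and Micali [8], is that the surviving plays do not depend on the order of elimination.

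Apt and Simon [1, 2] studied *well-founded games*, in which every play is finite but the tree may have any size and any ordinal rank. In [2] they proved that an SPE-invariant game is solved by one particular transfinite elimination of weakly dominated strategies, constructed to follow backward induction. In [1] they asked for classes of well-founded games in which iterated weak dominance is also order independent. We take up this question for conditional dominance, where it amounts to asking whether the two results above survive.

Some condition on the payoffs is needed, even when every subgame has a unique subgame perfect equilibrium. (All notions are defined in Section 2.)

**Example 1.** Player 1 chooses *Stop*, with outcome $(4,0)$, or *Go*. After *Go*, player 2 chooses *Out*, with outcome $(5,5)$, or *In*. After *In*, player 1 names an integer $\ell\ge0$. If $\ell\geq 1$, the outcome is $(2-1/\ell,\,2+1/\ell)$. If $\ell=0$, player 2 chooses *Safe*, with outcome $(3,2)$, or *Risky*, after which player 1 selects $(1/2,1)$ or $(0,6)$.

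The subgame perfect play is (*Go*, *Out*). The first round of EFR removes (*In*, *Safe*) and keeps (*In*, *Risky*). After *In*, player 1 must then expect *Risky*, and he has no best reply to it. So the second round removes all his strategies that choose *Go*. □

We therefore consider *tame* games, in which payoffs are bounded and no player has an infinite strictly increasing sequence of payoffs. Every game with finitely many outcomes is tame. For tame well-founded games we prove three results.

1. In an SPE-invariant game every subgame perfect play survives every finite round of EFR. If the game satisfies TDI and has finite depth, EFR yields exactly these plays (Corollary 9). The action sets are arbitrary.

2. Battigalli's theorem fails in the limit. In a countable two-player game with six outcomes that satisfies TDI, EFR selects a unique outcome that is not subgame perfect. Further transfinite rounds change nothing (Theorem 10).

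3. Both Battigalli's theorem and order independence hold for *robust dominance*, which is conditional dominance witnessed by finitely many moves. In an SPE-invariant game every iterated elimination of robustly dominated strategies keeps all subgame perfect plays. Under TDI, every such elimination that cannot be continued keeps exactly these plays (Theorem 13).

In finite games the maximal elimination of robustly dominated strategies is EFR. The elimination constructed in [2] also removes only robustly dominated strategies. So for tame games that satisfy TDI, the third result replaces that one order of elimination by all orders. The theorem of [2] needs no condition on payoffs. Ours does, since the two removals in Example 1 are instances of robust dominance.

Our positive results follow from one theorem on decreasing sequences of strategy sets (Theorem 6), proved by induction on the rank of the tree. The proof treats the trace of an elimination on a subgame as an elimination in its own right, an idea also found in [7]. It further uses a variant of the sets closed under rational behaviour of [3].

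Infinite games are known to require transfinite elimination [11] and to make even strict dominance order dependent [9]. Rationalizability in infinite dynamic games has been studied under topological assumptions, see [5]. Robust dominance borrows from limit admissibility [17] the idea of discarding only interior points of a set of dominated strategies.

## 2 Preliminaries

### 2.1 Well-founded games

A **game** $G=(T,\mathit{turn},p_1,\dots,p_n)$ consists of a tree $T$ with root $r$ and no infinite path, a function $\mathit{turn}$ that assigns a player to each non-leaf node, and real payoff functions $p_i$ on the leaves. We write $V_i$ for the set of nodes of player $i$. The subtree and the subgame rooted at $h$ are $T^h$ and $G^h$. The **rank** of a one-node tree is $0$. Otherwise it is the least ordinal greater than the ranks of all $T^w$, where $w$ is a child of the root.

A **strategy** of player $i$ selects a child of each node in $V_i$. The set of his strategies is $S_i$ in $G$ and $S^h_i$ in $G^h$. The restriction of a strategy, or a tuple of strategies, $s$ to $G^h$ is $s^h$. A joint strategy $s$ determines a **play**, which is a path from the root to a leaf. Its **outcome** $p(s)$ is the payoff vector of that leaf. We use the customary '$-i$' notation.

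A strategy of player $i$ **allows** a node $h$ if it moves towards $h$ at every proper ancestor of $h$ in $V_i$. A tuple allows $h$ if all its components do.

A **reduction** is a product $X=X_1\times\dots\times X_n$ with $X_i\subseteq S_i$. Inclusions and intersections of reductions are taken componentwise. The plays and outcomes of $X$ are those of its members, and $X$ is **trivial** if it has exactly one outcome. We put
$$X_i|h=\{s^h \mid s\in X_i \text{ allows } h\},\qquad X_{-i}|h=\prod_{j\ne i}X_j|h,\qquad X|h=\prod_j X_j|h .$$

A **side node** of the path from $r$ to $h$ is a node outside this path whose parent is a proper ancestor of $h$. For a node $w\neq r$, let $d(w)$ be the player who moves at the parent of $w$.

We call $G$ **tame** if the range of each $p_i$ is bounded and contains no infinite strictly increasing sequence. The closure of the range then contains no such sequence either, since one could be approximated from within the range. In a tame game every $y\in S^h_{-i}$ has a best reply in $S_i^h$. We write
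$$\mathit{val}_i(y)=\max_{t\in S^h_i}p_i(t,y).$$

A **subgame perfect equilibrium** (SPE) is a joint strategy whose restriction to each subgame is a Nash equilibrium. Its play is an **SPE play**. Following [2], $G$ is **SPE-invariant** if it has an SPE and, for each $h$, all SPE of $G^h$ have the same outcome. We denote this outcome by $v^h$ and put $v=v^r$.

The game satisfies the **TDI** condition [12] if $p_i(s_i,s_{-i})=p_i(t_i,s_{-i})$ always implies $p(s_i,s_{-i})=p(t_i,s_{-i})$. Equivalently, two leaves below different children of a node in $V_i$ that give player $i$ the same payoff have the same outcome. This holds in strictly competitive games. It also holds in games **without relevant ties**, in which $p_i$ is injective on the leaves of $T^h$ for every $h\in V_i$. Tameness, SPE-invariance and TDI are inherited by subgames.

By [1, Corollary 7], a joint strategy is an SPE iff it induces an SPE at each child of the root and the first move is optimal given these. Together with induction on the rank, this gives the following.

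**Note 2.**

(i) Let $G$ be SPE-invariant and $h\in V_i$. Then $v^h_i$ is the maximum of $v^w_i$ over the children $w$ of $h$, and $v^w=v^h$ for every maximizing child.

(ii) In an SPE-invariant game, a play with outcome $z$ is an SPE play iff $v^w_{d(w)}\le z_{d(w)}$ for all its side nodes $w$.

(iii) A tame game that satisfies TDI is SPE-invariant.

For (iii), tameness ensures that the maximum at the root exists, and TDI ensures that all maximizing children have the same outcome.

### 2.2 Two elimination procedures

A **belief** of player $i$ at $h$ is a finitely additive probability $\mu$ on all subsets of $S^h_{-i}$. It is a belief *on* $Q$ if $\mu(Q)=1$. Best replies to $\mu$ are the strategies in $S^h_i$ that maximize the expected payoff $p_i(\cdot,\mu)$.

**Extensive form rationalizability** is the following sequence of reductions. Let $R^0=S_1\times\dots\times S_n$. A strategy $s\in R^\alpha_i$ belongs to $R^{\alpha+1}_i$ if, for every $h\in V_i$ allowed by $s$ with $R^\alpha_{-i}|h\ne\emptyset$, the strategy $s^h$ is a best reply to some belief on $R^\alpha_{-i}|h$. At limit ordinals we take intersections. The customary solution is $R^\omega$.

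One may restrict the beliefs here to any fixed class that contains the point masses, for example the countably additive ones. Our results on EFR hold for each such choice.

Let $X$ be a reduction. We say that $s\in X_i$ is **robustly dominated** in $X$ if there are

- a node $h\in V_i$ allowed by $s$ with $X_{-i}|h\neq\emptyset$,
- a finitely supported mixture $\tau$ of strategies in $S^h_i$,
- a finite set of nodes $E$ and a number $\varepsilon>0$,

such that
$$p_i(\tau,y)\ \ge\ p_i(\hat s^{\,h},y)+\varepsilon$$
for all $y\in X_{-i}|h$ and all $\hat s\in X_i$ that agree with $s$ on $E$.

In a finite game $E$ can be the whole tree. Then, by the minimax theorem, removing all robustly dominated strategies is one round of EFR with all beliefs admitted.

An **iterated elimination of robustly dominated strategies** is a sequence $(X^\alpha)_{\alpha\le\lambda}$, where $\lambda$ is any ordinal, that starts with all strategies and takes intersections at limits. Each $X^{\alpha+1}$ arises from $X^\alpha$ by removing an arbitrary set of strategies that are robustly dominated in $X^\alpha$. The elimination is **maximal** if all of them are removed in each round.

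## 3 Preliminary lemmas

In this section $G$ is tame. An arbitrary order of elimination can leave sets of strategies with little structure. We therefore work with subsets of them that are defined node by node.

A **test system** of length $\lambda$ is a family $K=(K^\alpha_h)$, indexed by the ordinals $\alpha\le\lambda$ and the non-leaf nodes $h$, where $K^\alpha_h\subseteq S^h_{\mathit{turn}(h)}$ decreases with $\alpha$. A strategy $t\in S^h_i$ is **$\alpha$-safe** if $t^g\in K^\alpha_g$ for every $g\in V_i$ in $T^h$, whether or not $t$ allows $g$. We write $Y^\alpha_i(h)$ for the set of these strategies and put $Y^\alpha=Y^\alpha(r)$.

*As part of the definition we require that $Y^\lambda$ is non-empty.* Then all sets $Y^\alpha_i(h)$ are non-empty. Restricting $K$ to a subgame and to the stages up to some $\alpha\le\lambda$ gives a test system again.

Let $(X^\alpha)_{\alpha\le\lambda}$ be a decreasing sequence of reductions. We call $K$ **sound** for it if the following holds for all $\alpha\le\lambda$, all players $i$, all $h\in V_i$ and all $t\in S^h_i$:

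> if for each $\beta<\alpha$ the strategy $t$ is a best reply to some member of $X^\beta_{-i}|h$, then $t\in K^\alpha_h$.

**Lemma 3.** Let $K$ be sound for $(X^\alpha)_{\alpha\le\lambda}$ and let $y\in X^\lambda_{-i}|h$. If $h\in V_i$, then every best reply to $y$ lies in $K^\lambda_h$. For any $h$, some best reply to $y$ is $\lambda$-safe.

**Proof.** The first claim follows from soundness, as the sequence decreases. For the second, take a best reply $t$ to $y$. At the side nodes of the play of $(t,y)$, replace its restrictions by $\lambda$-safe ones. It remains a best reply. At each node $g\in V_i$ of this play, $t^g$ is a best reply to $y^g\in X^\lambda_{-i}|g$, so $t^g\in K^\lambda_g$. □

When a player leaves a play and enters a subgame, the others may infer that he expects at least the payoff he gave up. To record this, fix a player $k$ and a number $c$. Put $W^\alpha_j=Y^\alpha_j$ for $j\ne k$, and
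$$W^\alpha_k=\{s\in Y^\alpha_k \mid \text{for each }\beta<\alpha,\ s\text{ is a best reply to some } y\in Y^\beta_{-k}\text{ with }\mathit{val}_k(y)\ge c\}.$$
The reductions $W^\alpha$ decrease. We call $K$ **$(k,c)$-sound** if it is sound for $(W^\alpha)_{\alpha\le\lambda}$.

A play with outcome $z$ is **enforced at stage $\alpha$** if for each of its side nodes $w$, with $d=d(w)$, some $y\in Y^\alpha_{-d}(w)$ satisfies $\mathit{val}_d(y)\le z_d$. Such a play is also enforced at all earlier stages.

**Lemma 4.** Let $K$ be $(k,c)$-sound and $\alpha\le\lambda$. Let $\pi$ be a play with outcome $z$, where $z_k\ge c$, that is enforced at all stages $\beta<\alpha$.

(i) If $\pi$ is also enforced at stage $\alpha$, then $W^\alpha$ contains a Nash equilibrium of $G$ with the play $\pi$.

(ii) Let $w$ be a side node of $\pi$ and $d=d(w)$. The restriction of $K$ to $G^w$ and to the stages up to $\alpha$ is $(d,z_d)$-sound. The corresponding reductions $\widetilde W^\gamma$ of $G^w$ satisfy $\widetilde W^\gamma\subseteq W^\gamma|w$ for all $\gamma\le\alpha$.

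**Proof.** Let $\Pi^\gamma_j$ consist of the strategies of player $j$ that follow $\pi$ and are $\gamma$-safe in each subgame rooted at a side node of $\pi$. These subgames are disjoint. So for each $j$ and each $\beta<\alpha$ there is $y(j,\beta)\in\Pi^\beta_{-j}$ such that
$$\mathit{val}_j\big(y(j,\beta)^u\big)\le z_j\quad\text{for all side nodes $u$ with } d(u)=j. \tag{1}$$

We first show by induction on $\gamma\le\alpha$ that $\Pi^\gamma\subseteq W^\gamma$. Take $s\in\Pi^\gamma_j$ and $\beta<\gamma$. By the induction hypothesis $y(j,\beta)\in W^\beta_{-j}$. By (1), at each node $h$ of $\pi$ the strategy $s^h$ is a best reply to $y(j,\beta)^h$, with payoff $z_j$. By soundness $s$ is $\gamma$-safe. If $j=k$, the extra condition defining $W^\gamma_k$ holds because $z_k\ge c$.

(i) Let all players follow $\pi$. At each side node $u$, let the opponents of $d(u)$ use a tuple that witnesses enforcement at stage $\alpha$, and let $d(u)$ use any $\alpha$-safe strategy. The result is a Nash equilibrium in $\Pi^\alpha$.

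(ii) It suffices to prove the inclusions, since they transfer soundness from $G$ to $G^w$. For $j\neq d$ we have
$$\widetilde W^\gamma_j=Y^\gamma_j(w)=\Pi^\gamma_j|w\subseteq W^\gamma_j|w.$$

Now let $t\in\widetilde W^\gamma_d$. Obtain $s$ from a member of $\Pi^\gamma_d$ by moving to $w$ at the parent of $w$ and using $t$ in $G^w$. Fix $\beta<\gamma$. Then $t$ is a best reply to some $x\in Y^\beta_{-d}(w)$ with $\mathit{val}_d(x)\ge z_d$. Let $y$ be $y(d,\beta)$ with its restriction to $G^w$ replaced by $x$. We have $y\in\Pi^\beta_{-d}\subseteq W^\beta_{-d}$.

By (1), at each node $h$ of $\pi$ the strategy $s^h$ is a best reply to $y^h$. Its payoff is $\mathit{val}_d(x)$ if $h$ is an ancestor of $w$, and $z_d$ otherwise. By soundness $s$ is $\gamma$-safe. If $d=k$, its payoff at the root is at least $z_k\ge c$. Hence $s\in W^\gamma_d$ and $t\in W^\gamma_d|w$. □

## 4 SPE-invariant games

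The next proposition is the core of the paper. Its second part says that the inferences drawn by the opponents of a player cannot guarantee him more than both his backward induction payoff and the payoff he gave up.

**Proposition 5.** Let $G$ be tame and SPE-invariant, and let $K$ be a $(k,c)$-sound test system of length $\lambda$.

(A) If $v_k\ge c$, then every SPE play is enforced at stage $\lambda$.

(B) If $v_k\le c$, then $\mathit{val}_k(y)\le c$ for some $y\in Y^\lambda_{-k}$.

**Proof.** We use induction on the rank. Assume both claims for all proper subgames of $G$, for all test systems and all $k$ and $c$.

*Proof of (A).* Let $\pi$ be an SPE play. We show by induction on $\alpha\le\lambda$ that it is enforced at stage $\alpha$. Let $w$ be a side node and $d=d(w)$. By Lemma 4(ii), the restriction of $K$ to $G^w$ and to the stages up to $\alpha$ is $(d,v_d)$-sound. By Note 2(ii), $v^w_d\le v_d$. So (B) for $G^w$ provides $y\in Y^\alpha_{-d}(w)$ with $\mathit{val}_d(y)\le v_d$.

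*Proof of (B).* We omit the superscript $\lambda$ and say 'safe' for '$\lambda$-safe'. Suppose that
$$\mathit{val}_k(y)>c\quad\text{for all } y\in Y_{-k}. \tag{2}$$
We show that $v_k>c$.

For a node $w\ne r$ with $d=d(w)$, let
$$D(w)=\{x\in\mathbb R\mid \mathit{val}_d(y)\le x\text{ for some }y\in Y_{-d}(w)\}.$$
This is a half-line $[a,\infty)$ or $(a,\infty)$, where $a$ lies in the closure of the range of $p_d$.

For a node $h$, let $I_i(h)$ be the intersection of the sets $D(w)$ over the side nodes $w$ of the path to $h$ with $d(w)=i$. The empty intersection is $\mathbb R$. For $i=k$ we further intersect with $(c,\infty)$. A *lifting* of $t\in S^h_i$ is a strategy in $G$ that allows $h$, restricts to $t$, and is safe in each subgame rooted at a side node of the path to $h$.

Call a non-empty product $U\subseteq Y(h)$ *closed at $h$* if for every player $i$:

- (C1) all liftings of members of $U_i$ belong to $W_i$;
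- (C2) $\mathit{val}_i(y)\in I_i(h)$ for all $y\in U_{-i}$;
- (C3) $U_i$ contains every safe best reply to a member of $U_{-i}$.

By (C1), $U_i\subseteq W_i|h$ for all $i$, so Lemma 3 applies to the members of $U_{-i}$. By (2), every safe best reply to a member of $Y_{-k}$ lies in $W_k$, and by Lemma 3 such replies exist. Hence $W$ is closed at $r$.

**Claim.** If $U$ is closed at $h$, then it contains a Nash equilibrium of $G^h$ with the outcome $v^h$.

For $h=r$ and $U=W$, the Claim and (C2) give $v_k\in I_k(r)$, that is, $v_k>c$. We prove the Claim by induction on the rank of $T^h$. It is clear for a leaf, so let $j=\mathit{turn}(h)$.

*Step 1. We construct a set closed at a child of $h$.*

By tameness, the half-lines $D(w)$, for $w$ a child of $h$, have a largest left endpoint. So one of them, say $D$, is contained in all of them. Call a child $w$ *strong* if $D(w)=D$, and *entered* if some strategy in $U_j$ selects it. Fix an entered child $u$, choosing a strong one if possible.

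An *extension* of $t\in S^u_i$ is a strategy in $G^h$ that allows $u$, restricts to $t$, and is safe in the subgames rooted at the other children of $h$. Put
$$U'_i=\{t\in Y_i(u)\mid\text{all extensions of $t$ belong to }U_i\}.$$
Condition (C1) for $U'$ follows from (C1) for $U$.

First let $i\ne j$. Suppose that $y\in U_{-i}$ and $y_j(h)=u$, and let $t$ be a safe best reply to $y^u$. Every extension of $t$ is a safe best reply to $y$, so $t\in U'_i$. Such $y$ exists because $u$ is entered, and such $t$ exists by Lemma 3. Hence $U'_i\neq\emptyset$. Each member of $U'_{-i}$ has the form $y^u$ for such a $y$, which gives (C3). It also gives (C2), because $\mathit{val}_i(y^u)=\mathit{val}_i(y)$ and $I_i(u)=I_i(h)$.

Next consider player $j$. Take $y'\in U'_{-j}$ and put $x=\mathit{val}_j(y')$. We show that
$$x\in D. \tag{3}$$
This is clear if $u$ is strong, since $y'$ is safe. Otherwise no strong child is entered. Suppose that $x\notin D$. At each child $w\neq u$ that is not strong, some member of $Y_{-j}(w)$ has its value outside $D$. Use these tuples, and arbitrary safe tuples at the strong children, to extend $y'$ to $y\in U_{-j}$. The values of $y$ at the strong children lie in $D$, so they exceed its values at all other children. Thus every best reply to $y$ selects a strong child. By Lemma 3 and (C3) one such reply lies in $U_j$, a contradiction. This proves (3).

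By (3), $x\in D(w)$ for all children $w$. So $y'$ has an extension $y\in U_{-j}$ with $\mathit{val}_j(y^w)\le x$ for all children $w$. Then $x=\mathit{val}_j(y)\in I_j(h)$, and hence $x\in I_j(u)$. This is (C2).

Let $t$ be a safe best reply to $y'$. One exists by Lemma 3. Every extension of $t$ is a best reply to $y$, so it lies in $K_h$ by Lemma 3. It is therefore safe and belongs to $U_j$. So $t\in U'_j$. This proves (C3) and $U'_j\ne\emptyset$. Thus $U'$ is closed at $u$.

*Step 2. We return to $h$.*

By the induction hypothesis $U'$ contains a Nash equilibrium of $G^u$ with the outcome $v^u$. By (3), $v^u_j\in D$. So this equilibrium extends to a Nash equilibrium $b\in U$ of $G^h$ with the same outcome. If $v^u=v^h$, we are done. Otherwise, by Note 2(i), there is a child $w\neq u$ with $v^w=v^h$ and $v^w_j>v^u_j$.

Let $\pi$ be the play of $G$ that leads to $h$ and then follows $b$. By (C2), $v^u_i=\mathit{val}_i(b_{-i})\in I_i(h)$ for all $i$. So $v^u_k>c$, and the enforcement condition holds at the side nodes of the path to $h$. It holds at the remaining side nodes of $\pi$ because $b$ is a safe Nash equilibrium. Hence $\pi$ is enforced at stage $\lambda$.

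By Lemma 4(ii), the restriction of $K$ to $G^w$ is $(j,v^u_j)$-sound. By (A) and Lemma 4(i), both applied to the proper subgame $G^w$, there is a safe Nash equilibrium $a$ of $G^w$ with the outcome $v^w$.

Obtain $b'$ from $b$ by using $a$ in $G^w$ and letting player $j$ select $w$ at $h$. This is a Nash equilibrium of $G^h$ with the outcome $v^h$, since the other children give player $j$ at most $v^u_j$. For $i\neq j$, the strategy $b'_i$ is safe and differs from $b_i$ only in $G^w$. So it is a best reply to $b_{-i}$, and $b'_i\in U_i$ by (C3). Finally, $b'_j$ is a best reply to $b'_{-j}\in U_{-j}$. By Lemma 3 it lies in $K_h$, so it is safe, and $b'_j\in U_j$. This proves the Claim. □

We can now state the result from which our positive theorems follow.

**Theorem 6.** Let $G$ be tame and SPE-invariant, and let $(X^\alpha)_{\alpha\le\lambda}$ be a decreasing sequence of reductions. Suppose that some test system is sound for it and satisfies $Y^\alpha\subseteq X^\alpha$ for all $\alpha\le\lambda$. Then every SPE play is a play of $X^\lambda$. If $X^\lambda$ is trivial, it has no other plays.

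**Proof.** Take $k=1$ and $c=v_1$. Since $W^\alpha\subseteq Y^\alpha\subseteq X^\alpha$, the system is $(k,c)$-sound. The first claim follows from Proposition 5(A) and Lemma 4(i).

Suppose that $X^\lambda$ is trivial, so that its outcome is $v$. Every $s\in X^\lambda$ is a Nash equilibrium of $G$. Indeed, by Lemma 3 some best reply to $s_{-i}$ lies in $Y^\lambda_i\subseteq X^\lambda_i$, and so yields $v_i$.

Let $\pi$ be the play of some $s\in X^\lambda$. Obtain $s'$ from $s$ by substituting $\lambda$-safe strategies at the side nodes of $\pi$. At each node $h$ of $\pi$, the strategy $(s'_i)^h$ is a best reply to $s^h_{-i}$. So $s'\in Y^\lambda\subseteq X^\lambda$ by Lemma 3. Thus $s'$ is a $\lambda$-safe Nash equilibrium, and $\pi$ is enforced at stage $\lambda$.

Suppose that a side node $w$, with $d=d(w)$, satisfies $v^w_d>v_d$. By Lemma 4(ii) the system is $(d,v_d)$-sound on $G^w$. By Proposition 5(A) and Lemma 4(i), $v^w$ is an outcome of $\widetilde W^\lambda\subseteq X^\lambda|w$. This contradicts triviality. So $\pi$ is an SPE play by Note 2(ii). □

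Triviality will come from the following lemma.

**Lemma 7.** Let $G$ satisfy TDI. Let $(X^\alpha)_{\alpha\le\lambda}$ be a decreasing sequence of reductions such that no $X^{\alpha+1}$ contains a strategy robustly dominated in $X^\alpha$. If $\lambda>\mathit{rank}(T)$, then $X^\lambda$ has at most one outcome.

**Proof.** We show by induction on $\delta=\mathit{rank}(T^h)$ that $X^{\delta+1}|h$ has at most one outcome. This is clear for a leaf. Let $h\in V_i$. By the induction hypothesis $X^\delta|w$ has at most one outcome for each child $w$ of $h$.

Take $s,s'\in X^{\delta+1}$ whose plays pass through children $w,w'$ of $h$, with outcomes $z,z'$. If $w=w'$, then $z=z'$. So let $w\ne w'$, and let $E$ consist of $h$ and its ancestors. Against each member of $X^\delta_{-i}|h$, every strategy in $X^\delta_i$ that agrees with $s_i$ on $E$ yields $z_i$, while $(s'_i)^h$ yields $z'_i$. Since $s_i$ is not robustly dominated in $X^\delta$, we have $z_i\ge z'_i$. By symmetry $z_i=z'_i$, and by TDI $z=z'$. □

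## 5 Extensive form rationalizability

### 5.1 Finitely many rounds

**Theorem 8.** Let $G$ be tame and SPE-invariant. Let $X^0\supseteq\dots\supseteq X^m$ be a finite sequence of reductions, where $X^0$ contains all strategies. Suppose that for all $l<m$ and all $i$, the set $X^{l+1}_i$ contains each $s\in X^l_i$ with the following property:

> for every $h\in V_i$ with $X^l_{-i}|h\ne\emptyset$, the strategy $s^h$ is a best reply to some member of $X^l_{-i}|h$.

Then every SPE play is a play of $X^m$. If $X^m$ is trivial, it has no other plays.

**Proof.** For $h\in V_i$, let $K^\alpha_h$ consist of the strategies that are a best reply to some member of each non-empty set $X^\beta_{-i}|h$ with $\beta<\alpha$. Soundness is immediate, and $Y^\alpha\subseteq X^\alpha$ follows by induction on $\alpha$. By Theorem 6 it remains to show that $Y^m_i(h)\ne\emptyset$. We may assume $m>0$, and we use induction on the rank of $T^h$.

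Choose $y$ in the last non-empty set $X^\beta_{-i}|h$ with $\beta<m$. Choose a best reply $t$ to $y$ that is $m$-safe at the side nodes of the play of $(t,y)$. For each node $g$ of this play, $t^g$ is a best reply to $y^g$, and $y^g$ lies in every non-empty $X^\beta_{-i}|g$ with $\beta<m$. So $t$ is $m$-safe. □

**Corollary 9.** Let $G$ be tame.

(i) If $G$ is SPE-invariant, then every SPE play is a play of $R^m$ for every finite $m$.

(ii) If $G$ satisfies TDI and has finite rank, then the plays of $R^\omega$ are exactly the SPE plays.

(iii) If $G$ is without relevant ties, then its SPE play survives any finite number of rounds of elimination of weakly dominated strategies, in any order.

**Proof.** Part (i) is a special case of Theorem 8.

(ii) A strategy robustly dominated at $h$ in $X$ is not a best reply to any belief on $X_{-i}|h$. So by Lemma 7 and Theorem 8, for $m=\mathit{rank}(T)+1$ the reduction $R^m$ is trivial and its plays are the SPE plays. As shown in the proof of Theorem 6, all its members are Nash equilibria. Hence $R^{m+1}=R^m$, and so $R^\omega=R^m$.

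(iii) We check that a strategy $s$ with the property in Theorem 8 is not weakly dominated in $X^l$. Suppose that $t$ yields more than $s$ against some member of $X^l_{-i}$. The two plays separate at a node $h\in V_i$ with $X^l_{-i}|h\neq\emptyset$. Choose $y\in X^l_{-i}$ that allows $h$ and is such that $s^h$ is a best reply to $y^h$. The plays of $(s,y)$ and $(t,y)$ also separate at $h$. Since there are no relevant ties, $p_i(s,y)>p_i(t,y)$. So $t$ does not weakly dominate $s$. □

### 5.2 Failure in the limit

A play can survive every finite round even though no single joint strategy that produces it does.

**Theorem 10.** There is a two-player well-founded game with a countable tree and six outcomes, strictly ranked by both players, with the following properties. The reduction $R^\omega$ is trivial, $R^{\omega+1}=R^\omega$, and the outcome of $R^\omega$ is not the outcome of any SPE.

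**Proof.** For $\ell\ge1$, the *chain* $C_\ell$ has the positions $1,\dots,2\ell+1$. The *long chain* $C^+_\ell$ has the positions $-1,0,1,\dots,2\ell+1$. Player 1 moves at odd positions and player 2 at even ones. The player to move either quits or passes to the next position. At the last position he must quit. The outcome depends on where a player quits:

| position | $-1$ | $0$ | positive and odd | positive and even |
|---|---|---|---|---|
| outcome | $(1,2)$ | $(0,1)$ | $(4,0)$ | $(3,4)$ |

The game proceeds as follows.

- Player 1 chooses *Stop*, with outcome $(5,5)$, or *Go*.
- After *Go*, player 2 chooses *Out*, with outcome $(6,3)$, or *Fight*, or *In*.
- After *Fight*, player 1 names $\ell$, and $C_\ell$ is played.
- After *In*, player 1 chooses a side $\sigma\in\{a,b\}$. Then player 2 names $\ell$, and $C^+_\ell$ is played.

In every chain, long or not,

> $(*)$ the player to move strictly prefers quitting to having his opponent quit at the next position.

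So in an SPE both players quit at every position. Then *Fight* leads to $(4,0)$ and *In* to $(1,2)$. The only SPE play is (*Go*, *Out*), with outcome $(6,3)$.

*Step 1. Strategies that survive.*

We describe strategies only at the nodes they allow. The other side than $\sigma$ is $\bar\sigma$.

- $A(\sigma,\ell,q)$, for odd $q\ge1$: choose *Go*. After *Fight*, name $\ell$ and quit at $q$. After *In*, choose $\sigma$, quit at $q$ in $C^+_\ell$, and quit at $-1$ in the other long chains.
- $F(\ell,q)$, for even $q\ge2$: choose *Fight*, quit at $q$ in $C_\ell$, and quit at $2$ in the other chains.
- $B(\sigma,\ell,q,\ell')$, for even $q\ge2$: choose *In*. On side $\sigma$, name $\ell$ and quit at $q$. On side $\bar\sigma$, name $\ell'$ and quit at $0$.

We show by induction on $m$ that $R^m$ contains *Stop*, *Out*, and all these strategies with $q+m\le2\ell+1$. Assume this for $m$, and let $q+m+1\le2\ell+1$. Below, $L$ is a sufficiently large integer.

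*Stop* is a best reply to $F(L,2)$, and *Out* is a best reply to $A(a,L,1)$.

Consider $A(\sigma,\ell,q)$. At the root it is a best reply to *Out*. After *Fight* it is a best reply to $F(\ell,q+1)$. At the choice of the side and in $C^+_\ell$ it is a best reply to $B(\sigma,\ell,q+1,1)$. In the last two cases it yields $4$, the largest payoff still available. In any other long chain $C^+_{\ell'}$ on side $\sigma$, it is a best reply to $B(\bar\sigma,L,2,\ell')$.

Consider $F(\ell,q)$. Against $A(a,\ell,q+1)$ it yields $4$, the largest payoff of player 2 after *Go*. This covers his first node and $C_\ell$. In the other chains, quitting at $2$ also yields $4$.

Consider $B(\sigma,\ell,q,\ell')$. Against $A(\sigma,\ell,q+1)$ it yields $4$, which covers his first node and side $\sigma$. On side $\bar\sigma$, naming $\ell'$ is a best reply to $A(\bar\sigma,L,1)$. It remains to check position $0$ of $C^+_{\ell'}$ on that side. Suppose that some $s\in R^m_1$ allows this position. Change $s$ so that it quits at position $1$ of this chain. The new strategy allows no new node. At every node it does at least as well as $s$ against every strategy of player 2. So it also belongs to $R^m_1$, and quitting at $0$ is a best reply to it.

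This completes the induction. The description of $F(\ell,2)$ does not depend on $\ell$. So $R^\omega$ contains *Stop*, *Out* and $F(1,2)$. Moreover, for each finite $m$, the first position of every long chain is allowed by some strategy in $R^m_2$.

*Step 2. Every strategy in $R^2_1$ that chooses Go passes at $-1$ in some long chain on its side.*

A strategy of player 2 that chooses *In* and quits at $0$ in both chains it names yields at most $2$, while *Out* yields $3$. So each strategy in $R^1_2$ that chooses *In* passes at $0$ in at least one of these two chains.

Let $h$ be the node after *In*. Let $t_\sigma\in S^h_1$ choose side $\sigma$ and quit at $1$ in every long chain. Then
$$p_1(t_a,y)+p_1(t_b,y)\ge4\quad\text{for all }y\in R^1_2|h.$$
This set is non-empty by Step 1. Against any belief on it, $t_a$ or $t_b$ yields at least $2$. Always quitting at $-1$ yields only $1$.

*Step 3. No strategy in $R^\omega_1$ passes at $-1$ in a long chain that it allows.*

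Suppose that some strategy does, and fix that chain. For a strategy that allows the chain, consider the first position at which it quits there, or $2\ell+2$ if there is none. Let $q_i(m)$ be the largest such position over $R^m_i$. It is defined for both players and all finite $m$, and it does not increase with $m$. So for all large $m$ it equals a constant $q_i$, where $q_1\ge1$ is odd and $q_2\ge0$ is even.

Let $q$ be the smaller constant, and let $i$ be the player with the larger one. Position $q-1$ belongs to player $i$. For large $m$, some strategy of his opponent in $R^m$ allows this position, and every such strategy quits at $q$. By $(*)$, no strategy in $R^{m+1}_i$ allows position $q-1$ and passes there. This contradicts $q_i>q$.

By Steps 2 and 3, every strategy in $R^\omega_1$ chooses *Stop*. So $R^\omega$ is trivial, with outcome $(5,5)$. Finally, *Stop* is a best reply to $F(1,2)\in R^\omega_2$, and it allows no node of player 2. Hence $R^{\omega+1}=R^\omega$. □

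## 6 Order independence

In Step 2 above, a strategy is removed because of what it does in infinitely many chains together. Each way of correcting it is then removed in some later finite round. We now show that robust dominance, with its finite witness $E$, avoids this problem in all tame games.

### 6.1 Preliminary results

Let $G$ be tame and let $(X^\alpha)_{\alpha\le\lambda}$ be a decreasing sequence of reductions.

We identify an ultrafilter $\mu$ on $S^h_{-i}$ with a belief that takes only the values $0$ and $1$. Then $p_i(t,\mu)$ is the limit of $p_i(t,\cdot)$ along $\mu$. It lies in the closure of the range of $p_i$, so by tameness $\mu$ has a best reply.

We say that $t\in S^h_i$ **fits** $\mu$ if, for every finite set of nodes, some best reply to $\mu$ agrees with $t$ on that set. Since plays are finite, $t$ fits the principal ultrafilter of $y$ iff it is a best reply to $y$. For $h\in V_i$, put
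$$K^\alpha_h=\{t\in S^h_i\mid \text{for each $\beta<\alpha$ with $X^\beta_{-i}|h\neq\emptyset$, $t$ fits an ultrafilter containing } X^\beta_{-i}|h\}.$$
Safety and the sets $Y^\alpha$ now refer to this family.

A node $u$ of $T^h$ is **$\mu$-null** if the set of tuples that allow $u$ is not in $\mu$. We use two observations.

- A change of a strategy within finitely many subtrees $T^u$ does not affect its payoff against $\mu$, provided each $u$ is $\mu$-null or is not allowed by the strategy.
- The nodes that are allowed by $t$ and are not $\mu$-null form a finite path from $h$, which we call the **$\mu$-path** of $t$. It ends at a leaf, or at a node of an opponent all of whose children are $\mu$-null.

The second observation holds because at most one child of an opponent's node is not $\mu$-null.

**Lemma 11.** For all $\alpha\le\lambda$, $i$ and $h$, the set $Y^\alpha_i(h)$ is non-empty. Moreover, if an ultrafilter $\mu$ contains all non-empty sets $X^\beta_{-i}|h$ with $\beta<\alpha$, then some member of $Y^\alpha_i(h)$ fits $\mu$.

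**Proof.** These sets form a chain, so such a $\mu$ exists. It thus suffices to prove the second claim, which we do by induction on the rank of $T^h$.

Let $t^*$ be a best reply to $\mu$, with $\mu$-path $\pi$. Let $t$ agree with $t^*$ on $\pi$ and be $\alpha$-safe in each $G^u$ such that $u$ is outside $\pi$ and its parent is on $\pi$. For a finite set $E$, let $t_E$ be $t^*$ modified to agree with $t$ on $E$. By the first observation $t_E$ is a best reply to $\mu$. So $t$ fits $\mu$.

Let $g\in V_i$ lie on $\pi$, and let $\mu^g$ be the image of $\mu$ under $y\mapsto y^g$. The node $g$ is not $\mu$-null, so $\mu^g$ contains every non-empty $X^\beta_{-i}|g$ with $\beta<\alpha$. Also $(t_E)^g$ is a best reply to $\mu^g$, since otherwise $t_E$, which allows $g$, could be improved within $G^g$. So $t^g$ fits $\mu^g$. Hence $t$ is $\alpha$-safe. □

**Lemma 12.** If $\beta<\lambda$ and $Y^\beta\subseteq X^\beta$, then no $s\in Y^{\beta+1}_i$ is robustly dominated in $X^\beta$.

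**Proof.** Suppose that $s$ is robustly dominated, with the witnesses $h$, $\tau$, $E$ and $\varepsilon$. The strategy $s^h$ fits an ultrafilter $\mu$ containing $X^\beta_{-i}|h$. Let $g$ be the last node of the $\mu$-path of $s^h$. Let $t^*$ be a best reply to $\mu$ that agrees with $s$ on this path. Since $\tau$ has finite support and $t^*$ is a best reply, the set
$$Q=\{y\in X^\beta_{-i}|h \ \mid\ y\text{ allows } g\text{ and } p_i(t^*,y)>p_i(\tau,y)-\varepsilon\}$$
belongs to $\mu$.

*Case 1. The node $g$ is a leaf.*

For $y\in Q$ we have $p_i(s^h,y)=p_i(t^*,y)$. This contradicts the domination for $\hat s=s$.

*Case 2. The node $g$ is not a leaf.*

All children of $g$ are $\mu$-null, so the members of $Q$ select infinitely many different children of $g$.

Let $f\in V_i$ be an ancestor of $g$ in $T$. The set $X^\beta_{-i}|f$ is non-empty, so $s^f$ fits an ultrafilter $\mu_f$ containing it. There are finitely many such $f$, and for each of them at most one child of $g$ is not $\mu_f$-null. Hence some $y\in Q$ selects a child $u$ of $g$ that is $\mu_f$-null for all these $f$ and is such that $T^u$ is disjoint from $E$.

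We have $y^u\in X^\beta_{-i}|u$. By Lemma 11, applied to its principal ultrafilter, $y^u$ has a $(\beta+1)$-safe best reply. Obtain $\hat s$ from $s$ by using this reply in $G^u$.

We check that $\hat s$ is $(\beta+1)$-safe. For each $f$ as above, $\hat s^f$ fits $\mu_f$, because best replies to $\mu_f$ can be changed freely in $T^u$. Moreover $\mu_f$ contains $X^\gamma_{-i}|f$ for all $\gamma\le\beta$. At the nodes of $T^u$ the tests are passed by construction. At all other nodes of player $i$ the restriction of the strategy is unchanged.

So $\hat s\in Y^{\beta+1}_i\subseteq X^\beta_i$, and $\hat s$ agrees with $s$ on $E$. But
$$p_i(\hat s^{\,h},y)=\mathit{val}_i(y^u)\ge p_i(t^*,y)>p_i(\tau,y)-\varepsilon,$$
a contradiction. □

### 6.2 The main result

**Theorem 13.** Let $G$ be a tame well-founded game, and let $(X^\alpha)_{\alpha\le\lambda}$ be any iterated elimination of robustly dominated strategies.

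(i) If $G$ is SPE-invariant, then every SPE play is a play of $X^\lambda$. In particular, $X^\lambda$ is non-empty.

(ii) If $G$ satisfies TDI and no strategy is robustly dominated in $X^\lambda$, then $X^\lambda$ is trivial and its plays are exactly the SPE plays.

(iii) If $G$ satisfies TDI, the elimination is maximal and $\lambda>\mathit{rank}(T)$, then the conclusion of (ii) holds.

**Proof.** By Note 2(iii), $G$ is SPE-invariant in all three parts. By Lemma 11 the family $K$ defined above is a test system. It is sound for $(X^\alpha)_{\alpha\le\lambda}$, because a best reply to $y$ fits the principal ultrafilter of $y$.

We have $Y^\alpha\subseteq X^\alpha$ by induction on $\alpha$. The successor step is Lemma 12. At a limit ordinal, $Y^\alpha\subseteq\bigcap_{\beta<\alpha}Y^\beta\subseteq X^\alpha$. So Theorem 6 applies and gives (i).

In (iii), $X^\lambda$ is trivial by (i) and Lemma 7. In (ii), it is trivial by (i) and Lemma 7 applied to a sufficiently long constant sequence with the value $X^\lambda$. In both cases the second claim of Theorem 6 completes the proof. □

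Since the strategies form a set, every elimination can be continued until no robustly dominated strategy is left. So a tame well-founded game that satisfies TDI is solved by robust dominance in any order, and the plays that remain are always those of backward induction.
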